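# The Price of Rounds: Complexity of Tolerant Fourier Sparsity Testing at Constant Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Roy showed that, at constant accuracy, estimating the squared $\ell_2$ distance from a unit-norm function $f:\mathbb F_2^n\to\mathbb R$ to the $s$-Fourier sparse functions takes $\tilde\Theta(s)$ queries. Many of the examples that motivate the problem, such as graph cut functions, have constant Fourier degree. Their hard instances do not. We determine how far the bound can be improved when $f$ is promised to have degree at most $d$.

Fix $d\ge2$, $k\ge1$ and thresholds $0<\delta<\delta+\epsilon<1$. We prove that distinguishing distance at most $\delta$ from distance at least $\delta+\epsilon$ in $k$ rounds takes
$$(\log s)^{\lceil (d-1)/k\rceil}$$
queries in the worst case over $n$, up to powers of $\log\log s$. With unlimited adaptivity the complexity is $\log s$, up to the same factors. The degree promise therefore gives an exponential improvement. It also opens an adaptivity gap of power $d-1$, whereas adaptivity saves at most logarithmic factors without the promise. The lower bounds hold even when answers are exact real numbers.

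## 1 Introduction

Algorithms for learning Fourier-sparse functions are often applied to functions of low degree. The cut function of a weighted graph has degree two [18], and that of a hypergraph with edges of size at most $d$ has degree at most $d$. Sparse low-degree models are also used in hyperparameter optimization [12]. In these applications the degree is known, but the sparsity needs to be estimated.

Such examples motivate the sparsity tester of Ghosh and Roy [9]. It makes $\tilde O(s/\epsilon^2)$ nonadaptive queries, and they prove an adaptive lower bound of $\Omega(s)$. Their hard functions are Boolean. A Boolean function of degree $d$ has at most $4^d$ nonzero Fourier coefficients, so their lower bound leaves the constant-degree case open.

Write $\|f\|_2^2=\mathbb E_x f(x)^2$. Let $\mathcal F_s$ be the class of functions with at most $s$ nonzero Fourier coefficients, and put
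$$\mathrm{dist}_2^2(f,\mathcal F_s)=\min_{g\in\mathcal F_s}\|f-g\|_2^2 .$$
The *degree* of $f$ is the largest Hamming weight of an $\alpha$ with $\hat f(\alpha)\neq0$.

**Problem 1.1.** *The input is an oracle for $f:\mathbb F_2^n\to\mathbb R$ of degree at most $d$ with $\|f\|_2=1$. With probability at least $2/3$, distinguish:*

- **(Close):** $\mathrm{dist}_2^2(f,\mathcal F_s)\le\delta$.
- **(Far):** $\mathrm{dist}_2^2(f,\mathcal F_s)\ge\delta+\epsilon$.

A *$k$-round* algorithm submits $k$ batches of queries, each chosen after seeing the answers to earlier batches. One round means nonadaptive.

**Theorem 1.2.** *Fix $d\ge2$, $k\ge1$ and $\epsilon>0$, and let $m=\lceil(d-1)/k\rceil$. For all $n$ and $s\ge4$, there is a $k$-round algorithm that estimates $\mathrm{dist}_2^2(f,\mathcal F_s)$ within $\pm\epsilon$, with probability at least $2/3$, for every unit-norm $f$ of degree at most $d$. It makes*
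$$O_{d,\epsilon}\big((\log s)^m\log\log s\big)$$
*queries. For $d=1$, $O_\epsilon(1)$ nonadaptive queries suffice.*

Our main result is that the exponent is optimal for every fixed degree and number of rounds.

**Theorem 1.3.** *Fix $d\ge2$, $k\ge1$ and $\delta,\epsilon>0$ with $\delta+\epsilon<1$, and let $m=\lceil(d-1)/k\rceil$. For sufficiently large $s$ and $n\ge(d+1)s^2$:*

*(a) Every $k$-round algorithm for Problem 1.1 makes $\Omega\big((\log s)^m/(\log\log s)^{m+1}\big)$ queries.*

*(b) Every algorithm for Problem 1.1, with any number of rounds, makes $\Omega\big(\log s/(\log\log s)^2\big)$ queries.*

Thus the complexity is independent of $s$ at degree one and at no higher degree. Up to powers of $\log\log s$, it is $\log^{d-1}s$ nonadaptively and $\log s$ adaptively. Whenever $d>k(k+1)$, going from $k$ to $k+1$ rounds strictly lowers the exponent. The theorems are proved in Sections 3 and 4.

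### 1.1 Related works

Gopalan et al. [11] introduced Fourier sparsity testing, in Hamming distance. Yaroslavtsev and Zhou [20] gave an $\ell_2$ tester with $O(s)$ queries at constant accuracy, and a nonadaptive $\Omega(\sqrt s)$ lower bound. Ghosh and Roy [9] improved the dependence on $\epsilon$ and proved the linear lower bound. For Problem 1.1 with fixed $d\ge2$ and fixed thresholds, we know of no earlier $o(s)$ upper bound, and no earlier lower bound that grows with $s$.

The degree promise has been studied for random examples, by Chen, De and Servedio [6] for $d=1$ and by Bao et al. [3] in general. Other related problems are testing sparsity of vectors from linear measurements [4] and testing sparse polynomials on $\mathbb R^n$ under a different distance [2]. Canonne and Gur [5] proved that additional rounds add power in property testing.

The closest lower bound in spirit is due to Dell, Lapinskas and Meeks [8]. They show that approximately counting the edges of a $d$-uniform hypergraph needs $\Omega_d((\log n/\log\log n)^{d-3})$ colourful independence queries. We borrow their idea of hiding edges among many possible shapes. Their oracle returns one bit, and their exponent grows with $d$ even under full adaptivity. Our oracle returns real numbers, and our exponent depends on the number of rounds.

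### 1.2 Proof Sketch of Theorem 1.2

View the squared Fourier coefficients as edge weights of a hypergraph. Discrete derivatives measure the total weight of the edges that meet given sets oddly. Low degree makes these measurements accurate in *relative* error, however small the weight is.

We isolate a vertex, sampled in proportion to its weight, by trying $O(\log s)$ sampling rates. This is a form of precision sampling [1]. We then recurse on the edges through that vertex. After $d-1$ steps a linear problem remains, which subsampling in the style of [13] solves at a single rate. One round performs $m$ steps by trying all $O(\log^m s)$ sequences of rates.

### 1.3 Proof Sketch of Theorem 1.3

The hard function has Gaussian coefficients on a union of complete $d$-partite hypergraphs. These have the same expected size but different side lengths, chosen from $K\approx\log s/\log\log s$ scales. We thin this structure $k+1$ times, deleting random faces of increasing size and rescaling the survivors. The last thinning turns a far function into a close one.

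We prove that $\rho$ rounds cannot detect thinning number $\rho+1$. The earlier rounds are accounted for by fixing a few vertices, using the presampling technique of [19, 10, 7]. The fixed vertices contain no surviving face from thinning $\rho$. To notice a face of the next thinning, the queries must then match the scales of $m$ new vertices simultaneously, which costs about $K^m$ queries.

Gaussian noise limits what exact answers reveal, as in [17]. We attach separate noise to every face, so that it persists after some vertices have been found. Transcript densities are compared pointwise, as in [16].

## 2 Background

We identify $\alpha\in\mathbb F_2^n$ with a subset of $[n]$, and write $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$, $L=\log_2s$ and $x_+=\max(x,0)$. The norm of a matrix is its operator norm, and $\varphi_\Sigma$ is the density of $N(0,\Sigma)$. We use four standard facts.

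- **Bonami's inequality** [15]. If $g$ has degree at most $d$, then $\mathbb E g^4\le9^d(\mathbb Eg^2)^2$.
- **Rademacher–Menshov inequality** [14]. For orthonormal functions $\phi_1,\dots,\phi_q$ and a unit vector $\gamma$, we have $\big\|\max_t|\sum_{r\le t}\gamma_r\phi_r|\big\|_2=O(\log 2q)$.
- **Adaptive Gaussian measurements.** Suppose a deterministic algorithm adaptively applies $N$ linear functionals to a centred Gaussian vector. Let $\Sigma(y)$, assumed nonsingular, be the covariance of the fixed functionals that it chooses along the answer sequence $y$. By the chain rule, the answers have density $\varphi_{\Sigma(y)}(y)$, and $y^T\Sigma(y)^{-1}y$ has the $\chi^2_N$ distribution.
- **Total variation.** Since $\mathrm{TV}(P,Q)=\mathbb E_P(1-Q/P)_+$, the distance is $o(1)$ whenever $Q/P\ge1-o(1)$ with $P$-probability $1-o(1)$.

**Lemma 2.1.** *Let $\Sigma=I-G+G'+\Delta$ be symmetric of order $N$, with $G,G'\succeq0$ and $\|G\|+\|\Delta\|\le1/2$. Then*
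$$2\ln\frac{\varphi_\Sigma(y)}{\varphi_I(y)}\ge-\operatorname{tr}G'-2y^TGy-\|\Delta\|(N+2\|y\|^2).$$

*Proof.* We have $\ln\det\Sigma\le\operatorname{tr}(\Sigma-I)\le\operatorname{tr}G'+N\|\Delta\|$. Also $\Sigma\succeq I-G-\|\Delta\|I$, so $\Sigma^{-1}\preceq I+2G+2\|\Delta\|I$. ∎

## 3 Upper bound for testing Fourier sparsity at constant degree

Throughout this section, $\eta>0$ is a sufficiently small constant depending on $d$ and $\epsilon$.

### 3.1 Fourier analysis under derivatives

A *weighting of rank $r$* is a nonnegative function $\nu$ on subsets of $[n]$ of size at most $r$, with total mass $|\nu|\le1$. Its *contraction* by $C\subseteq[n]$ is
$$\nu_C(\alpha')=\sum_{\alpha:\ |\alpha\cap C|\text{ odd},\ \alpha\setminus C=\alpha'}\nu(\alpha).$$
This has rank $r-1$. Write $\nu_i$ for $\nu_{\{i\}}$. Our starting weighting is $\mu=\hat f^{\,2}$.

**Lemma 3.1.** *For $r\le d$, the mass of $\mu_{C_1\cdots C_r}$ can be measured within a factor $1\pm\eta$, with failure probability $p\le1/2$, using $O_{d,\eta}(\log(1/p))$ nonadaptive queries.*

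*Proof.* The operator $D_Cf(x)=(f(x)-f(x+\mathbf 1_C))/2$ keeps exactly the frequencies that meet $C$ oddly. Put $C_l'=C_l\setminus\bigcup_{j<l}C_j$. The required mass is $\|g\|_2^2$, where $g=D_{C'_1}\cdots D_{C'_r}f$. Evaluating $g$ costs $2^r$ queries, and Bonami's inequality gives $\operatorname{Var}(g^2)\le9^d\|g\|_2^4$. Take a median of means. ∎

For a threshold $\tau>0$, define
$$\psi_j(\nu)=\frac1{|\nu|}\sum_{|\alpha|=j}(\nu(\alpha)-\tau)_+\in[0,1],\qquad \psi_j(0)=0 .$$
For $\nu\ne0$ put $v_i=|\nu_i|/|\nu|$. Then $v_i\le1$ and $\sum_iv_i\le d$. Counting each set once for each of its elements gives
$$j\,\psi_j(\nu)=\sum_iv_i\,\psi_{j-1}(\nu_i).\tag{1}$$
We also have, for $i\in C$,
$$\|\nu_C-\nu_i\|_1\le2|\nu|\sum_{i'\in C\setminus\{i\}}v_{i'},\qquad|\psi_j(\nu)-\psi_j(\nu')|\le\frac{2\|\nu-\nu'\|_1}{|\nu|}.\tag{2}$$
The first bound holds because sets avoiding $C\setminus\{i\}$ contribute equally to both contractions. The second holds because $(x-\tau)_+$ is 1-Lipschitz.

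### 3.2 Isolating variables by random partitions

Draw independent uniform $\pi_i\in(0,1]$. Put $u_b=(1-\eta^7)^b$ for $b\ge0$. A *random partition* consists of the cells $C_b=\{i:u_{b+1}<\pi_i\le u_b\}$. The *score* of $i$ is $\theta_i=v_i/\pi_i$. The set $I=\{i:\theta_i\ge1\}$ contains each $i$ independently with probability $v_i$.

**Lemma 3.2.** *With probability $1-O_d(\eta)$:*

1. *$|I|\le1/\eta$, and no score exceeds $1/\eta$ or lies in $[1-10\eta,1+10\eta]$.*
2. *In every cell, the scores other than the largest sum to at most $\eta$.*

*Proof.* Part 1 follows from $\mathbb E|I|\le d$ and $\Pr[x\le\theta_i\le y]\le v_i(1/x-1/y)$.

The expected total score of a cell is at most $d\ln(u_b/u_{b+1})\le2d\eta^7$. Call a score *small* if it is at most $\eta^3$. Let $Y_b$ be the sum of the small scores in $C_b$. Then
$$\sum_b\operatorname{Var}Y_b\le\sum_i\mathbb E\big[\theta_i^2\mathbf 1_{\theta_i\le\eta^3}\big]\le d\eta^3.$$
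By Chebyshev's inequality, all the $Y_b$ are at most $\eta$, except with probability $4d\eta$.

The expected number of other scores is at most $d\eta^{-3}$. Given $\pi_i$, the cell of $i$ contains another non-small score with probability at most $2d\eta^4$, by Markov's inequality. So no cell contains two non-small scores, except with probability $2d^2\eta$. ∎

### 3.3 Proof of Theorem 1.2

All masses in the following procedure are measured using Lemma 3.1. All outputs are clipped to $[0,1]$.

---

**Algorithm 1:** ESTIMATE$(\nu,r)$

**Input:** An iterated contraction $\nu$ of $\mu$, of rank $r\ge1$.

**Output:** Estimates $\tilde\psi_0,\dots,\tilde\psi_r$.

1. Let $w$ be the measured value of $|\nu|$. If $w\le\tau$, return zeros.
2. Draw $\lceil\eta^{-2}\rceil$ uniform sets $Z$. Put $z=w-2\operatorname{avg}_Z|\nu_Z|$ and $\tilde\psi_0=(z-\tau)_+/w$.
3. If $r=1$, let $p$ be the power of two with $\eta\tau/2<pw\le\eta\tau$. Draw $\lceil\eta^{-3}\rceil$ sets $S$, including each variable independently with probability $p$. Put $\tilde\psi_1=\big(w-z-p^{-1}\operatorname{avg}_S\min(|\nu_S|,\tau)\big)/w$.
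4. If $r\ge2$, draw $P=\lceil\eta^{-1/2}\rceil$ random partitions. In each, examine the cells with $u_b\ge\eta\tau$, and select those with $|\nu_{C_b}|/(u_bw)\in[1,2/\eta]$. If some partition has more than $1/\eta$ selected cells, return zeros. Otherwise recurse on the selected cells and put $\tilde\psi_j=\frac1{jP}\sum_{C\text{ selected}}\tilde\psi_{j-1}(\nu_C)$ for $j\ge1$.

---

**Correctness.** For fixed random sets, consider the largest error $|\tilde\psi_j-\psi_j|$ over all $j$ and all measurements accurate within $1\pm\eta$. Let $e_r$ be the supremum of its expectation over weightings of rank $r$. We show that $e_d=O_d(\eta^{1/4})$.

If Step 1 returns, then $\psi_j\le\eta$ for all $j$. In Step 2, $\mathbb E|\nu_Z|=(|\nu|-\nu(\emptyset))/2$, so $z$ estimates $\nu(\emptyset)$ with expected error $O(\eta)|\nu|$.

For Step 3, put $x_i=\min(\nu(\{i\}),\tau)$, so that $|\nu|\psi_1=|\nu|-\nu(\emptyset)-\sum_ix_i$. We have
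$$\sum_{i\in S}x_i-\frac1\tau\sum_{\{i,i'\}\subseteq S}x_ix_{i'}\ \le\ \min(|\nu_S|,\tau)\ \le\ \sum_{i\in S}x_i .$$
Hence $p^{-1}\min(|\nu_S|,\tau)$ estimates $\sum_ix_i$ with bias at most $p|\nu|^2/\tau=O(\eta)|\nu|$. Its variance is at most $|\nu|\tau/p=O(|\nu|^2/\eta)$. Measurement errors allow at most two values of $p$. Thus $e_1=O(\eta)$.

For Step 4, suppose that all $P$ partitions satisfy Lemma 3.2. Let $i$ have the largest score in a cell $C_b$. Then, using (2),
$$\|\nu_{C_b}-\nu_i\|_1\le2\eta u_b|\nu|,\qquad(1-\eta^7)\theta_i\le\frac{|\nu_i|}{u_b|\nu|}\le\theta_i.$$
So an examined cell is selected exactly when it contains an element $i\in I$, and that element is unique. In that case $v_i\ge u_b/2$, and (2) gives $|\psi_{j-1}(\nu_{C_b})-\psi_{j-1}(\nu_i)|\le8\eta$. An element of $I$ in an unexamined cell has $|\nu_i|\le v_i\le\pi_i/\eta<\tau$, so $\psi_{j-1}(\nu_i)=0$.

Without any conditioning, $\sum_{i\in I}\psi_{j-1}(\nu_i)$ has mean $j\psi_j(\nu)$ by (1), and variance at most $d$. The recursive calls use fresh random sets, and $\mathbb E|I|\le d$. Therefore
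$$e_r=O_d\big(P\eta+P^{-1/2}+e_{r-1}\big),$$
which proves the claim.

**From thresholds to distance.** For every $\tau\ge0$, the sum of the $s$ largest weights of $\mu$ is at most $s\tau+\sum_j\psi_j(\mu)$. Equality holds when $\tau$ is the $s$-th largest weight, which is at most $1/s$. Rounding $\tau$ up to a positive multiple of $\epsilon/(2s)$ costs at most $\epsilon/2$.

Run Algorithm 1 in parallel for these $O(1/\epsilon)$ thresholds, and output
$$1-\min_\tau\Big(s\tau+\sum_j\tilde\psi_j(\mu)\Big).$$
By Parseval's identity and Markov's inequality, with probability $0.9$ the random sets are such that accurate measurements give error at most $\epsilon$.

**Rounds and queries.** Draw all random sets in advance. The tree of potential calls has depth $d-1$ and branching $O_{d,\epsilon}(L)$. Only $O_{d,\epsilon}(1)$ calls are actually made.

With accurate measurements, a call reached through cells $b_1,\dots,b_r$ has $w=\Theta_{d,\epsilon}(u_{b_1}\cdots u_{b_r})$. So only constantly many values of $p$, known in advance, can be needed there. Each potential call therefore has constantly many measurements in Steps 1–3. Step 4 needs only the masses of its children.

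In round $\rho$, take the actual calls at depth $(\rho-1)m$, and perform the measurements for all their potential descendants through depth $\rho m$. This determines the actual calls through depth $\rho m$. Since $km\ge d-1$, we finish in $k$ rounds with $O_{d,\epsilon}(L^m)$ measurements. With $O_{d,\epsilon}(\log L)$ queries each, all of them are accurate with probability $0.9$. For $d=1$ there are only $O_\epsilon(1)$ measurements. ∎

## 4 Lower bound for testing Fourier sparsity at constant degree

Since $d\ge k(m-1)+2$, we may decrease the degree and assume $d=k(m-1)+2$. Asymptotics refer to $s\to\infty$, and "whp" means with probability $1-o(1)$.

### 4.1 Spectral structure of the hard functions

**Parameters.** For a large constant $A$, put
$$M=s^2,\qquad K=\Big\lfloor\frac L{A\log L}\Big\rfloor,\qquad R=L^{d(m+2)},\qquad\beta=\frac\delta{2^{d+1}}.$$
For $1\le\rho\le k+1$, let $t_\rho=1+(\rho-1)(m-1)$. Thus $t_{k+1}=d-1$. Put $c=\sum_{\rho=1}^{k+1}\binom d{t_\rho}$ and
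$$J=\{j\in[K]^d:j_1+\dots+j_d=K+d-1\}.$$
Then $|J|=\binom{K+d-2}{d-1}\ge K^{d-1}/(d-1)!$. Fixing $r\le d-1$ coordinates leaves at most $K^{d-1-r}$ elements of $J$.

Define the real number $\Lambda$ by
$$\frac{R^c}{|J|\Lambda^{K+d-1}}=\frac2s,\qquad\text{so that }\Lambda=L^{A+o(1)}.$$
We write $\mathrm{poly}$ for a quantity bounded by a power of $L$ whose exponent does not depend on $A$. Choose $A$ so that $\mathrm{poly}\cdot\Lambda^{-1/8}=o(1)$ in each of the finitely many uses below.

**Hidden data.** Take disjoint blocks $V_1,\dots,V_d$ of $M$ variables, called *vertices*. An *edge* is an element $e\in V_1\times\dots\times V_d$, also viewed as a set. Its *faces* are $e_U=\{e_l:l\in U\}$ for $U\subseteq[d]$. The hidden data $H$ consist of the following independent variables.

- Each vertex $i$ has a *level* $a(i)$. It equals $j\in[K]$ with probability $\Lambda^j/M$, and is $\infty$ otherwise.
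- For each $\rho$, each face $z$ of size $t_\rho$ has a *coin* $\xi_\rho(z)$. It equals $R$ with probability $1/R$, and is $0$ otherwise.

**The functions.** In *world* $\rho\in\{0,\dots,k+1\}$, define
$$\kappa(z)=\prod_{i\in z}\Lambda^{-a(i)}\prod_{\sigma\le\rho}\ \prod_{z'\subseteq z,\ |z'|=t_\sigma}\xi_\sigma(z'),$$
$$w_{[d]}(e)=\frac{\mathbf 1[a(e)\in J]}{|J|}\,\kappa(e),\qquad w_U(e)=\beta K^{-|U|}M^{|U|-d}\kappa(e_U)\quad(U\ne[d]).$$
Here $\Lambda^{-\infty}=0$ and $a(e)=(a(e_1),\dots,a(e_d))$. With independent standard Gaussians $g_{U,e}$, let
$$f=\sum_{U,e}\sqrt{w_U(e)}\;g_{U,e}\,\chi_e .$$
The component $U=[d]$ is the signal, and the others are noise. In particular, $w_\emptyset(e)=\beta M^{-d}$. Put $\mathcal E=1+(2^d-1)\beta$.

**Lemma 4.1.** *Whp the following hold. In every world, $\big|\|f\|_2^2-\mathcal E\big|\le\Lambda^{-1/4}$. In world $k+1$, $\mathrm{dist}_2^2(f,\mathcal F_s)\le2^d\beta$. In world $k$, $\sum_e\hat f(e)^4=o(1/s)$.*

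*Proof.* The total $\sum_ew_U(e)$ has mean $1$ for $U=[d]$ and mean $\beta$ otherwise. Group its terms by the face $z=e_U$. Each group is at most $R^c\prod_{i\in z}\Lambda^{-a(i)}$, and groups with disjoint faces are independent. Moreover,
$$\mathbb E\sum_{i\in V_l}\Lambda^{-2a(i)}\le\frac2\Lambda,\qquad\mathbb E\Big(\sum_{i\in V_l}\Lambda^{-a(i)}\Big)^2\le K^2+1 .$$
Summing over pairs of faces with a common vertex bounds the variance by $R^{2c}d(2/\Lambda)(K^2+1)^{d-1}$. So whp each total is within $\Lambda^{-1/3}$ of its mean. Condition on such an $H$.

All noise weights are at most $R^c/M$. The nonzero signal weights equal $2/s$ in world $k+1$, and are at most $2R^{-d}/s$ in earlier worlds. The coefficients are independent Gaussians, so the squared norms of $f$ and of its noise part have variance $O(1/s)$. This gives the norm bound.

In world $k+1$, the signal has total weight at most $2$, and hence at most $s$ terms. The noise has squared norm at most $2^d\beta$ whp. In world $k$, we have $\mathbb E\sum_e\hat f(e)^4=O(R^{-d}/s)$. ∎

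**Lemma 4.2.** *A tester for Problem 1.1 with $q\le L^m$ queries yields a deterministic algorithm, with the same bounds on rounds and queries, that distinguishes worlds $k$ and $k+1$ with advantage $1/3-o(1)$.*

*Proof.* Take a further block $V_0$ of $M$ variables and a uniform unit vector $u\in\mathbb R^{V_0}$. Whp we can define
$$F=\frac{f+r\sum_{i\in V_0}u_i\chi_{\{i\}}}{\sqrt{\mathcal E+\beta}},\qquad r=\sqrt{\mathcal E+\beta-\|f\|_2^2}.$$
This function has norm exactly one. In world $k+1$, its distance from $\mathcal F_s$ is at most $(2^d+1)\beta+o(1)\le\delta$ whp. In world $k$, since $\mathbb E\sum u_i^4\le3/M$, its $s$ largest squared coefficients sum to at most $(s\sum\hat F^4)^{1/2}=o(1)$ whp. So the tester distinguishes the two cases.

Now replace $r$ by $\sqrt\beta$. Given $f$, rotational invariance lets us simulate the tester's view from the first $q$ coordinates of $ru$. Their density is a constant multiple of
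$$p_r(y)=r^{-q}(1-\|y\|^2/r^2)_+^{(M-q-2)/2}.$$
Since $p_{r'}\ge(r/r')^qp_r$ for $r\le r'$, the replacement changes the view by $O(q\Lambda^{-1/4})=o(1)$ in total variation. Each query can now be answered with one query to $f$. Finally, fix $u$ and the tester's coins by averaging. ∎

We may assume that the functions $e\mapsto\chi_e(x_t)$ associated with the queries $x_t$ are linearly independent. Indeed, a dependent query has a known answer and can be replaced.

Given queries $x_1,\dots,x_N$ and a block $V_l$, consider the span of the functions $i\mapsto\chi_{\{i\}}(x_t)$ on $V_l$. Take an orthonormal basis $(u_r)$ for it under the uniform probability measure, and put $\lambda(i)=\sum_ru_r(i)^2$. Each $\chi_e(x_t)$ is a product over blocks. So Cauchy–Schwarz gives, for every $\phi$ in the span of the functions $e\mapsto\chi_e(x_t)$,
$$\mathbb E_{i\in V_l}\lambda(i)\le N,\qquad\phi(e)^2\le\lambda(e_l)\,\mathbb E_{i\in V_l}\,\phi(e_1,\dots,e_{l-1},i,e_{l+1},\dots,e_d)^2.\tag{3}$$

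### 4.2 Proof of Theorem 1.3(a)

If (a) fails, then along a sequence $s\to\infty$ there is a deterministic $k$-round distinguisher with $q=o(K^m/\log L)$ queries. Pad each round to exactly $q$ independent queries. We prove the following for $0\le\rho\le k$.

**Claim $\rho$.** *The joint law of $H$ and the answers in the first $\rho$ rounds differs by $o(1)$ in total variation between worlds $\rho$ and $\rho+1$.*

Claim 0 is trivial, and Claim $k$ contradicts Lemma 4.2.

Fix $1\le\rho\le k$, and let $N=\rho q$. In the rest of this subsection, $w_U$ and $\kappa$ are those of world $\rho$. For the queries of the first $\rho$ rounds, define
$$v(e)=(\chi_e(x_t))_{t\le N},\qquad\Gamma=\sum_{U,e}w_U(e)v(e)v(e)^T,\qquad\ell(U,e)=w_U(e)\,v(e)^T\Gamma^{-1}v(e).$$
The *leverages* $\ell(U,e)$ sum to $N$. For a face $z$, put $\ell(z)=\sum_{(U,e):\,z\subseteq e_U}\ell(U,e)$.

Call $z$ *heavy* if $|z|=t_{\rho+1}$ and $\ell(z)>\Lambda^{-1/2}$. Let $\mathcal H$ be the set of pairs $(U,e)$ such that $e_U$ contains a heavy face, and let
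$$h=\sum_{(U,e)\in\mathcal H}\ell(U,e).$$
The number $h$ is determined by $H$ and the answers in the first $\rho-1$ rounds.

**Lemma 4.3.** *If the first $\rho-1$ rounds are answered in world $\rho-1$, then $h\log L\to0$ in probability.*

*Proof.* Let $H'=(a,\xi_1,\dots,\xi_{\rho-1})$, and let $P$ be its prior law.

**Bounding the posterior.** Apply Euclidean Gram–Schmidt to the vectors $(\chi_e(x_t))_e$. This transforms the $N'=(\rho-1)q$ answers into an equivalent vector $y$, and $\|y\|\le\|f\|_2\le2$ whp.

The noise component $U=\emptyset$ bounds the density of $y$ given $H'$ by $(M^d/\beta)^{N'/2}$. The points of $[-2,2]^{N'}$ with unconditional density below $4^{-N'}/L$ have total probability at most $1/L$. So whp the posterior law $P'$ of $H'$ satisfies $P'\le2^{O(qL)}P$ pointwise. Fix such answers. All $N$ queries, and hence $\lambda$, are now fixed.

**Fixing a few vertices.** For a vertex set $X$, let $H'_X$ consist of the levels in $X$ and the coins of $H'$ on faces inside $X$. We partition the values of $H'$ into pieces as follows. While the remaining set has $P'$-mass greater than $1/L$, let $Q$ be $P'$ conditioned on that set. Choose $X$ and a value $\theta$ maximizing
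$$2^{-|X|}\,\frac{Q[H'_X=\theta]}{P[H'_X=\theta]},$$
and remove the remaining values with $H'_X=\theta$ as one piece.

The choice $X=\emptyset$ shows that the maximum is at least one. Since $Q\le L\,2^{O(qL)}P$, we get $|X|=O(L^{m+1})$. By maximality, for every vertex set $Y$, the law of $H'_{X\cup Y}$ on the piece is at most $2^{|Y|}$ times its prior law given $H'_X=\theta$.

Condition on a piece. The coins $\xi_\rho$ are independent of everything considered so far. Except with probability $|X|^d/R=o(1)$, all of them vanish on faces inside $X$. Condition on this as well. We obtain:

$(*)$ For $|Y|\le d$, the law of $(a,\xi_1,\dots,\xi_\rho)$ inside $X\cup Y$ is pointwise at most $2^d$ times its prior law given the now fixed data inside $X$.

**Heavy faces must match the queries.** Call a vertex *matched* if its level is finite and $\Lambda^{a(i)-1}\le\lambda(i)\le\Lambda^{a(i)+1}$. At most three values of $a(i)$ make $i$ matched. We show that whp every vertex outside $X$ in a heavy face is matched.

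By (3), at most $dMN/\Lambda^{j+1}$ vertices have $\lambda(i)>\Lambda^{j+1}$. So by $(*)$, some vertex outside $X$ has $\lambda(i)>\Lambda^{a(i)+1}$ with probability only $O(KN/\Lambda)=o(1)$.

For the other inequality, the definitions give, for $l\in U$,
$$w_U(e)\le\mathrm{poly}\cdot M\Lambda^{-a(e_l)}\,w_{U\setminus\{l\}}(e).$$
The last weight does not depend on $e_l$. So (3) implies, for $i\in V_l$,
$$\sum_{U\ni l}\ \sum_{e:\,e_l=i}w_U(e)v(e)v(e)^T\preceq\mathrm{poly}\cdot\lambda(i)\Lambda^{-a(i)}\,\Gamma .$$
Multiplying by $\Gamma^{-1}$ and taking traces gives $\ell(\{i\})\le\mathrm{poly}\cdot\lambda(i)\Lambda^{-a(i)}$. A vertex in a heavy face has $\ell(\{i\})>\Lambda^{-1/2}$. Its level is therefore finite, and $\lambda(i)\ge\Lambda^{a(i)-1}$.

**Counting matched faces.** The matrix
$$\Gamma_X=\sum_{B\ne[d]}\ \sum_{e:\,e_B\subseteq X}w_B(e)v(e)v(e)^T$$
is fixed by our conditioning, and $0\prec\Gamma_X\preceq\Gamma$.

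Consider a pair $(U,e)$ and put $B=\{l\in U:e_l\in X\}$. If $|B|\ge t_\rho$, then $w_U(e)=0$. Otherwise, any heavy face in $e_U$ has at least $t_{\rho+1}-t_\rho+1=m$ vertices outside $X$. Hence whp
$$h\le\sum_{(U,e):\,|B|<t_\rho}\ \sum_{T\subseteq U\setminus B,\ |T|=m}w_U(e)\,\mathbf 1[e_T\text{ matched}]\;v(e)^T\Gamma_X^{-1}v(e).\tag{4}$$

Under the conditioned prior, coins on faces not inside $X$ have mean one. Also, $\Pr[a(i)=j]\Lambda^{-j}=1/M$ for $i\notin X$. So under that law the expectation of $w_U(e)\mathbf 1[e_T\text{ matched}]$ is at most
$$\kappa(e_B)M^{|B|-d}\,3^m\times\begin{cases}\beta K^{-|U|}K^{|U|-|B|-m},&U\ne[d],\\ |J|^{-1}K^{d-1-|B|-m},&U=[d].\end{cases}$$
The second case uses $|B|+m\le t_{\rho+1}\le d-1$. Both bounds are $O(K^{-m})w_B(e)$, and $(*)$ loses only a constant factor.

Each pair $(B,e)$ occurs at most $4^d$ times in (4). The right side of (4) thus has expectation
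$$O(K^{-m})\operatorname{tr}(\Gamma_X^{-1}\Gamma_X)=O(N/K^m)=o(1/\log L).$$
Markov's inequality finishes the proof. ∎

**Lemma 4.4.** *If $h\log L\to0$ in probability in world $\rho$, then Claim $\rho$ holds.*

*Proof.* Write $\iota=(U,e)$. Given the weights, each query is a linear functional of $(g_\iota)$. Orthonormalize these functionals in order. The answers are then equivalent to
$$y=\sum_\iota g_\iota\phi_\iota,\qquad\text{where }\phi_\iota\in\mathbb R^N,\quad\sum_\iota\phi_\iota\phi_\iota^T=I,\quad\|\phi_\iota\|^2=\ell(\iota).$$
In world $\rho$, the density of $y$ given $H$ is $\varphi_I(y)$. In world $\rho+1$, with the same change of variables, it is $\varphi_\Sigma(y)$, where
$$\Sigma=\sum_\iota\zeta_\iota\phi_\iota\phi_\iota^T,\qquad\zeta_{U,e}=\prod_{z\subseteq e_U,\ |z|=t_{\rho+1}}\xi_{\rho+1}(z).$$
The component $U=\emptyset$ makes $\Sigma$ nonsingular. Write $\Sigma=I-G+G'+\Delta$, with
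$$G=\sum_{\iota\in\mathcal H}\phi_\iota\phi_\iota^T,\qquad G'=\sum_{\iota\in\mathcal H}\zeta_\iota\phi_\iota\phi_\iota^T,\qquad\Delta=\sum_{\iota\notin\mathcal H}(\zeta_\iota-1)\phi_\iota\phi_\iota^T .$$

We bound the terms of Lemma 2.1 in world $\rho$. There $\zeta$ is independent of the weights and of $y$, and each $\zeta_\iota$ has mean one. Hence $\|G\|\le h$ and $\mathbb E_\zeta\operatorname{tr}G'=h$.

Two multipliers are independent unless their faces share a subface of size $t_{\rho+1}$. Therefore
$$\mathbb E_\zeta\|\Delta\|_F^2\le R^{2c}\sum_{|z|=t_{\rho+1},\ z\text{ not heavy}}\ell(z)^2\le R^{2c}\,2^dN\Lambda^{-1/2}.$$
So whp $\|\Delta\|\le\Lambda^{-1/8}$, and $\|\Delta\|(N+2\|y\|^2)=o(1)$.

It remains to bound $y^TGy$, where $G$ may depend on $y$. Let $\phi_\iota^r$ and $y^r$ denote the coordinates belonging to round $r$. Given the weights and the earlier rounds, $\phi_\iota^r$ is fixed and $y^r$ is standard Gaussian. Thus $\langle\phi^r_\iota,y^r\rangle=\|\phi^r_\iota\|Z_{r,\iota}$, where $Z_{r,\iota}$ is conditionally standard normal. For $\vartheta=4(m+1)\ln L$, Cauchy–Schwarz gives
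$$y^TGy\le k\vartheta h+k\sum_{r,\iota}\|\phi_\iota^r\|^2(Z_{r,\iota}^2-\vartheta)_+ .$$
The first term tends to zero in probability. The second has expectation $O(Ne^{-\vartheta/4})=o(1)$.

By Lemma 2.1, the density ratio is at least $1-o(1)$ whp, which proves the claim. ∎

**Completing the proof.** Claim $\rho-1$ transfers the conclusion of Lemma 4.3 from world $\rho-1$ to world $\rho$. Lemma 4.4 then gives Claim $\rho$. Induction gives Claim $k$, and part (a) follows. ∎

### 4.3 Proof of Theorem 1.3(b)

Use the construction with $d=2$, $m=1$ and $k=0$, keeping only the components $U=\emptyset$ and $U=\{1,2\}$. The proofs of Lemmas 4.1 and 4.2 apply with $\mathcal E=1+\beta$, and the reduction works for any number of rounds. It suffices to show that a deterministic algorithm with $q=o(K/\log L)$ queries cannot distinguish worlds $0$ and $1$. We compare both worlds with a single reference process.

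Orthonormalize the query functions in order, under the uniform measure on edges, to obtain $\phi=(\phi_1,\dots,\phi_q)$. The answers are equivalent to $y_t=\sum_e\phi_t(e)\hat f(e)$.

Write $j'=K+1-j$. Put $\omega_j(i)=M\Lambda^{-j}\mathbf 1[a(i)=j]$, multiplied by $\xi_1(i)$ in world $1$. In both worlds, $\mathbb E\omega_j(i)=1$ and $\mathbb E\omega_j(i)^2\le RM\Lambda^{-j}$. For fixed queries, the covariance given $H$ is
$$\Sigma=\beta I+\frac1K\sum_{j=1}^K\mathbb E_{e=(i,i')}\big[\omega_j(i)\omega_{j'}(i')\,\phi(e)\phi(e)^T\big].\tag{5}$$
Let $\lambda_t$ be $\lambda$ computed from the first $t$ queries. It is nondecreasing in $t$. Define
$$D_j^t=\{(i,i'):\lambda_t(i)\le\Lambda^{j-1},\ \lambda_t(i')\le\Lambda^{j'-1}\},\qquad b_t(e)=\Big(\beta+\frac{|\{j:e\in D_j^t\}|}K\Big)^{1/2}.$$
Put $\Sigma^*=\mathbb E_e[b_q^2\,\phi\phi^T]$.

**The covariance for fixed queries.** We claim that, uniformly over fixed query sequences, whp under the prior
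$$\Sigma=\Sigma^*+G'+\Delta,\qquad G'\succeq0,\quad\operatorname{tr}G'=o(1),\quad\|\Delta\|\le\Lambda^{-1/4}.\tag{6}$$

Define $D_j^+$ like $D_j^q$, but with exponents $j+1$ and $j'+1$. By (3), whp no vertex has $\lambda_q(i)>\Lambda^{a(i)+1}$. In that case term $j$ of (5) is supported on $D_j^+$.

Let $G'$ be the total contribution of the sets $D_j^+\setminus D_j^q$. Each edge lies in at most four of them, so $\mathbb E\operatorname{tr}G'\le4q/K=o(1)$.

The total contribution of the sets $D_j^q$ has mean $\Sigma^*-\beta I$. To bound its fluctuation, apply (3) twice to get $|\phi_t(e)\phi_{t'}(e)|\le\lambda_q(i)\lambda_q(i')$. Summing over the vertices of one block with $\lambda_q(i)\le\Lambda^{j-1}$, we have
$$\mathbb E\sum_i\Big(\frac{\omega_j(i)\lambda_q(i)}M\Big)^2\le\frac{Rq}\Lambda,\qquad\mathbb E\Big(\sum_i\frac{\omega_j(i)\lambda_q(i)}M\Big)^2\le q^2+1.$$
Disjoint edges contribute independently. So each matrix entry of the contribution of $D_j^q$ has variance at most $2(Rq/\Lambda)(q^2+1)$. Chebyshev's inequality now proves (6).

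**The reference process.** Answer the algorithm with
$$y_t=\frac1M\sum_eb_t(e)\phi_t(e)g_e,$$
where the $g_e$ are independent standard Gaussians. This is well defined because $b_t$ depends only on the first $t$ queries. It does not use $H$. Its covariance for fixed queries is $\bar\Sigma_{tt'}=\mathbb E_e[b_tb_{t'}\phi_t\phi_{t'}]$. We claim that, for every query sequence,
$$\|\bar\Sigma-\Sigma^*\|=O(\log L/K).\tag{7}$$

Let $\gamma$ be a unit vector, and put $S_t=\sum_{r\le t}\gamma_r\phi_r$. Summation by parts gives
$$\sum_t\gamma_t(b_t-b_q)\phi_t=\sum_{t<q}(b_t-b_{t+1})S_t.\tag{8}$$
The differences $b_t-b_{t+1}$ are nonnegative and sum to at most one.

For $e=(i,i')$, let $t^*$ be the first time at which $\lambda_t\ge\lambda_q/\Lambda$ at both endpoints. After that time, $e$ leaves at most two of the sets $D_j^t$. So $b_{t^*}(e)-b_q(e)=O(1/K)$. For $t<t^*$, (3) gives
$$S_t(e)^2\le\lambda_t(i)\lambda_t(i')\le\lambda_q(i)\lambda_q(i')/\Lambda .$$
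By the Rademacher–Menshov inequality, the $L^2$ norm of (8) is therefore at most
$$O(1/K)\,\big\|\max_t|S_t|\big\|_2+q/\sqrt\Lambda=O(\log L/K).$$
Now $\gamma^T\bar\Sigma\gamma=\|\sum_t\gamma_tb_t\phi_t\|_2^2$ and $\gamma^T\Sigma^*\gamma=\|b_qS_q\|_2^2\in[\beta,2]$. This proves (7), and also $\bar\Sigma\succeq\beta I/2$.

**Completing the proof.** Draw $y$ from the reference process, and draw $H$ independently from the prior. By (6) and (7), whp
$$\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}=I+G''+\Delta',\qquad G''\succeq0,\quad\operatorname{tr}G''=o(1),\quad\|\Delta'\|=O(\log L/K)=o(1/q).$$
Also, $\|\bar\Sigma^{-1/2}y\|^2$ has the $\chi^2_q$ distribution. Lemma 2.1 with $G=0$ gives $\varphi_\Sigma(y)/\varphi_{\bar\Sigma}(y)\ge1-o(1)$ whp.

In either world, the answers are therefore within $o(1)$ of the reference process in total variation. This contradicts Lemma 4.2. ∎

## 5 Conclusion

At constant degree and fixed tolerant thresholds, the linear query bound of [9] improves to $(\log s)^{\lceil(d-1)/k\rceil}$ in $k$ rounds, and no further, up to powers of $\log\log s$. Our upper and lower bounds differ by a factor of $O((\log\log s)^{m+2})$.

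The lower bound has three restrictions. It uses noise, so it does not cover $\delta=0$. Its coefficients have both signs, so it does not cover the subclass of cut functions with nonnegative weights, although the upper bound does. Finally, $d$ is fixed. It remains open how the complexity passes from polylogarithmic to linear in $s$ as the degree grows.
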